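# Multirobot Coverage of Tree-Linked Modular Environments: Approaching the TSP Factor for Bounded Shape Index

Claude

*Autonomous unpublished manuscript*

## Abstract

Covering an environment with a team of robots in minimum time is a multi-Traveling Salesperson Problem (mTSP) whose objective is the makespan. Salaris, Riva, and Amigoni studied it in *modular environments*, where modules are attached to a linear linking structure through one doorway each. They obtained the approximation factor $\alpha(1+\delta/2)$. Here $\alpha$ is the factor available for the metric TSP, and the shape index $\delta$ compares the size of the largest module with the depth of the linking structure.

We show that, for every fixed bound on $\delta$ and every fixed $\varepsilon>0$, the factor $\alpha+\varepsilon$ can be achieved in polynomial time. The number of robots is part of the input, the modules are arbitrary metric spaces, and the linking structure may be any tree. This gives a factor below $3/2$, and any factor below $\alpha$ would improve the approximation of the TSP itself. Without a bound on $\delta$, we obtain the factor $\alpha+\varepsilon(1+\delta/2)$ for every fixed $\varepsilon>0$. The main idea is to let robots share modules, choosing among polynomially many ways of sharing each one.

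## 1 Introduction

Teams of robots that clean or inspect a building have to visit all its locations and return to a common depot. The task ends when the last robot is back, so the natural objective is the length of the longest tour, called the *makespan*. This version of the mTSP is NP-hard. Given an $\alpha$-approximation algorithm for the metric TSP, the tour-splitting method of Frederickson, Hecht, and Kim [3] approximates it within $\alpha+1-1/m$, where $m$ is the number of robots.

Buildings have more structure than generic metric spaces, since floors communicate only through a staircase, or rooms only through a corridor. Salaris, Riva, and Amigoni [11] call such environments *modular*. For modules arranged along a line, they prove the factor $\alpha(1+\delta/2)$, where $\delta$ is the largest optimal tour length of a module divided by the length of the line. This is close to $\alpha$ only when $\delta$ is close to zero. With $\alpha=3/2$, it already equals $5/2$ at $\delta=4/3$.

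In this paper, we remove the factor $1+\delta/2$, up to an arbitrarily small loss, whenever $\delta$ is bounded by a constant. More generally, for fixed $\varepsilon>0$ and $\Lambda\ge1$, we find in polynomial time a solution of makespan at most
$$(\alpha+\varepsilon)\,\mathrm{OPT}+2R .$$
Here $R$ is the largest radius of a module whose optimal tour is longer than $\Lambda\cdot\mathrm{OPT}$, and $R=0$ if there is no such module. The bound holds for any number of robots and any tree-shaped linking structure, with one doorway per module. The degree of the polynomial depends on $\varepsilon$ and $\Lambda$.

Our contributions are:

- a class of *shared solutions*, in which robots cooperate inside modules but each robot has a bounded number of jobs, and a proof that a good one always exists (Section 4.1);
- an algorithm that decides at the same time how to share the modules and how to allocate the jobs (Section 4.2);
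- the bound above, which gives the factor $\alpha+\varepsilon$ for bounded $\delta$, and an approximation scheme if the modules are also planar (Section 5);
- a reduction showing that, however small the positive bound on $\delta$, a factor below $\alpha$ requires a better TSP algorithm (Section 5.2).

Tree-shaped linking structures and solutions that split modules are both proposed as future work in [11].

## 2 Related Work

The closest work is [11]. It considers *integer solutions*, in which each module is covered by a single robot and each robot receives consecutive modules. The loss of $1+\delta/2$ is inherent in these solutions. Consider a module at distance $L$ from the depot that is a star with $m$ rays of length $\delta L/(2m)$. An integer solution takes time $(2+\delta)L$, whereas one robot per ray takes $(2+\delta/m)L$. As far as we know, the smaller of the factors in [11] and [3] is the best published guarantee for modular environments.

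For the metric TSP, Christofides' algorithm [2] gives $\alpha=3/2$. Karlin, Klein, and Oveis Gharan [6] give a deterministic algorithm with a constant $\alpha<3/2$. For the shortest tour through a subset of the vertices of an edge-weighted planar graph, Klein [7] achieves every fixed $\alpha>1$.

Approximation schemes for the makespan are known in special metrics. Monroe and Mount [10] treat the Euclidean plane. Becker and Paul [1] treat trees with any number of robots, which is the case of our problem in which every module is a single vertex. Section 4 uses three of their ideas: condensing light branches, charging leftover work to the leaves, and rounding the length of each tour a bounded number of times. Modules add a difficulty that trees do not have, because the cost of covering part of a module is itself hard to approximate.

Traub, Vygen, and Zenklusen [13] reduce the path TSP to the TSP with a loss of $\varepsilon$. The reduction extends to the total length of a fixed number of paths [12, Chapter 16], and Li [9] gives another reduction that also applies to asymmetric metrics. Inside a module we need a variant that controls each tour separately, and we prove it as a tool in Section 5.1. It follows the strategy of [13], which is to guess the edges in sparse cuts of a laminar family until the remaining subproblems are close to TSP instances. The cuts we use are moats, as in [4], and we enumerate them through the few edges they share with a spanning tree, as in [5].

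## 3 Problem formulation

A *modular environment* consists of disjoint finite metric spaces $V_1,\dots,V_n$, the *modules*, and an edge-weighted *linking tree* on their *doorways* $d_i\in V_i$. The tree is rooted at the depot $d_1$. Lengths are nonnegative rationals, $t$ is the resulting shortest-path metric, and $N$ is the total number of vertices. For a walk or a multigraph $W$, we write $t(W)$ for its total length. In the linear environments of [11], the tree is a path starting at $d_1$.

**Problem 1 (modular mTSP).** Given a modular environment and an integer $m\ge1$, find $m$ closed walks from $d_1$ that together visit every vertex, minimizing the length of the longest one.

Let $\mathrm{OPT}$ be the optimal makespan. We may assume that $m\le N$ and $\mathrm{OPT}>0$.

A *loop* of module $i$ is a closed walk from $d_i$ inside $V_i$. A *cover* of the module is a list of loops that together visit $V_i$. Without loss of generality, each robot traverses twice the edges of a subtree containing $d_1$, and makes one loop, possibly trivial, at every doorway of that subtree.

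Let $t_{tsp}(i)$ be the length of an optimal tour of $V_i$. Let $\mathrm{rad}(i)=\max_{v\in V_i}t(d_i,v)$, and let $h(v)=t(d_1,v)$. The shape index is
$$\delta=\frac{\max_i t_{tsp}(i)}{\max_i h(d_i)},$$
with $\delta=\infty$ if the denominator is zero. On linear environments this is the index of [11]. Since every vertex must be reached,
$$\mathrm{OPT}\ge 2\max_i h(d_i),\qquad t_{tsp}(i)\le\frac{\delta}{2}\,\mathrm{OPT},\qquad 2\,\mathrm{rad}(i)\le \mathrm{OPT}. \tag{1}$$
For $\Lambda\ge1$ we define, with $\max\emptyset=0$,
$$R_\Lambda=\max\{\mathrm{rad}(i): t_{tsp}(i)>\Lambda\cdot\mathrm{OPT}\}.$$

Throughout, $\mathcal A$ is a polynomial-time algorithm that returns an $\alpha$-approximate tour of any subset of a single module. We assume $\alpha\le2$, since doubling a minimum spanning tree achieves this. Let $a_i$ be the length of the tour that $\mathcal A$ returns for $V_i$. Let $a$ be $\sum_i a_i$ plus twice the length of the linking tree.

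The *branch* of a node $v\ne d_1$ consists of the edge from $v$ to its parent, the subtree rooted at $v$, and the modules of that subtree. Its *weight* is twice the length of its linking edges plus the sum of $a_i$ over its modules. Every linking edge is traversed at least twice, and the loops of a cover concatenate to a tour of the module. This gives the following property.

**Property 1.** In any solution, the robots together spend time at least $t_{tsp}(i)\ge a_i/\alpha$ in module $i$, and at least $w/\alpha$ in a branch of weight $w$. Moreover, $a/(2m)\le\mathrm{OPT}\le a$.

## 4 Shared Coverage of Modules

We divide the work into jobs by grouping very small parts of the environment and splitting large ones. In this section, $\gamma\le1/100$ is a positive constant such that $1/\gamma$ is an integer, and $\Lambda\ge1/\gamma$ is an integer constant. We suppose that we know a value $T$ with
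$$\mathrm{OPT}\le T\le(1+\gamma)\mathrm{OPT},$$
and we set $q=2\Lambda/\gamma^4$ and $J=3/\gamma^3$.

### 4.1 Shared Solutions

A *twig* is an inclusion-maximal branch of weight at most $\gamma T$. Removing all twigs from the linking tree leaves the *backbone*. We partition the nodes of the backbone into descending paths, called *spines*, each ending at a leaf of the backbone.

A module whose doorway is on the backbone is *small* if $a_i\le\gamma^2T$, *huge* if $a_i>2\Lambda T$, and *medium* otherwise. A huge module has $t_{tsp}(i)>\Lambda T$, so its radius is at most $R_\Lambda$.

A *crumb* is a small module, with size $a_i$, or a twig of weight at most $\gamma^2T$, with size equal to its weight. Each crumb is attached to a backbone node.

A *job* has a *size* and a *location* on the backbone. There are four kinds.

- **Blocks.** List the crumbs attached to a spine from the bottom up. Group them in this order, closing a block as soon as its total size reaches $\gamma^2T$. If the last block is smaller, raise its size to $\gamma^2T$. All block sizes then lie in $[\gamma^2T,2\gamma^2T]$. A block is located where its first crumb is attached.
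- **Twig jobs.** A twig that is not a crumb is a job located where the twig is attached. Its size is its weight.
- **Loops.** A loop of a medium module is a job located at the doorway. Its size is its length.
- **Runs.** Cut the tour that $\mathcal A$ returns for a huge module into $\lceil a_i/(\gamma^2T)\rceil$ consecutive intervals of length at most $\gamma^2T$, called *atoms*. Each vertex is assigned to one atom containing it. A run of $k\ge1$ consecutive atoms is a job of size $k\gamma^2T$, located at the doorway.

For a set $Q$ of jobs, let $\mathrm{time}(Q)$ be their total size plus twice the length of the subtree spanning $d_1$ and their locations. A robot that reaches the location of a block passes all its crumbs. Reaching the first vertex of a run from the doorway, and returning from its last vertex, takes at most $2R_\Lambda$. Hence the following holds.

**Property 2.** If $Q$ contains at most one run, one robot can execute $Q$ in time at most $\mathrm{time}(Q)+2R_\Lambda$.

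**Definition (shared solution).** A shared solution consists of:

- a cover by at most $q$ loops for each medium module;
- a partition of the atoms into runs for each huge module;
- an allocation of these loops and runs, the blocks, and the twig jobs to the robots, in which each robot $r$ receives a set $Q_r$ of at most $J$ jobs, at most one of them a run.

Its *cost* is $\max_r\mathrm{time}(Q_r)$.

We will only be able to compute loops approximately, so the next theorem leaves room for that error.

**Theorem 4.1.** *There is a shared solution whose loops have length at most $2T$ and whose cost is at most $(\alpha+19\gamma)T$, even when every loop of length $\ell$ is counted with size $\alpha\ell+\gamma^4T$.*

The proof uses the rounding theorem of Lenstra, Shmoys, and Tardos [8] in the following form. If jobs of size at most $s$ are assigned fractionally to robots, then each job can be given entirely to a robot holding a positive fraction of it, so that no robot's load grows by more than $s$.

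*Proof.* Fix an optimal solution. Each robot will only receive jobs located at nodes that it reaches in this solution, so its travel on the backbone does not increase. Until the last paragraph, a loop of length $\ell$ is counted with size $\alpha\ell$.

*Step 1: huge modules.* Let $x_{ri}$ be the time that robot $r$ spends in huge module $i$. The positive entries form a bipartite graph between robots and modules. While this graph has a cycle, alternately increase and decrease the entries along the cycle by the same amount until one vanishes. This preserves the total of every robot and of every module, and it ends with a forest.

Root each nontrivial tree of the forest at a module. Set to zero the entry between each non-root module and its parent robot. Each robot now has at most one positive entry. Each module loses at most $T\le\gamma\,t_{tsp}(i)$, so
$$\sum_r x_{ri}\ge(1-\gamma)\,t_{tsp}(i)\ge(1-\gamma)\,a_i/\alpha .$$
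We can therefore distribute all the atoms of module $i$ by giving each robot $r$ at most
$$\left\lceil \frac{\alpha x_{ri}}{(1-\gamma)\gamma^2T}\right\rceil$$
consecutive atoms. Each robot receives at most one run. Its size is at most $\alpha x_{ri}/(1-\gamma)+\gamma^2T\le\alpha x_{ri}+3\gamma T$, and $x_{ri}$ is at most the robot's original time in huge modules.

*Step 2: blocks.* For a spine $P$, let $y_{rP}$ be the time that robot $r$ spends in the crumbs attached to $P$. Let $z_{rP}$ be its time in the branch of the last node of $P$. That branch has weight greater than $\gamma T$, so Property 1 gives
$$\sum_r z_{rP}\ge\gamma T/2. \tag{2}$$
If the backbone is just $d_1$, we let $z_{rP}$ be the entire time of $r$, and (2) still holds. The branches of distinct backbone leaves are disjoint, so $\sum_P z_{rP}\le T$ for each $r$.

Give robot $r$ capacity $\alpha y_{rP}+4\gamma z_{rP}$ for the blocks of $P$. Consider a node $v$ of $P$, and let $S_v$ be the total size of the crumbs of $P$ attached at or below $v$.

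The blocks located at or below $v$ form an initial part of the list of blocks of $P$. All of them except the last consist only of crumbs counted in $S_v$ and have not been enlarged. Their total size is therefore at most $S_v+2\gamma^2T$. By Property 1 and (2), the robots that reach $v$ have total capacity at least $S_v+2\gamma^2T$.

Now assign the blocks of $P$ fractionally, from the bottom up, each to robots that reach its location and have capacity left. The two estimates show that enough capacity is always available.

*Step 3: twig jobs and short loops.* Assign each twig job fractionally, in proportion to the times that the robots spend in the twig. By Property 1, each robot's load is at most $\alpha$ times its time there.

In each medium module, loops longer than $\gamma^2T$ stay with their robots. Concatenate the other loops into *bundles*, closing a bundle as soon as its length exceeds $\gamma^2T$. Each bundle is a loop of length at most $2\gamma^2T$, and only the last one can have length at most $\gamma^2T$. Assign each bundle fractionally, in proportion to the lengths that the robots contributed. A bundle of length zero goes to any contributor.

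All the jobs assigned fractionally in Steps 2 and 3 have size at most $\gamma T$. We round them together using [8]. The original time of each robot has been multiplied by at most $\alpha$, and the additional terms come from Step 1, Step 2, and the rounding. Thus
$$\mathrm{time}(Q_r)\le\alpha T+3\gamma T+4\gamma T+\gamma T=(\alpha+8\gamma)T .$$

*Step 4: few jobs per robot.* The loops of a medium module have total length at least $a_i/2>\gamma^3T$. So if the last bundle has length at most $\gamma^3T$, the module has another loop, which is longer than $\gamma^2T$. In that case, append the bundle to this loop, whose length grows by a factor of at most $1+\gamma$.

Every loop is now longer than $\gamma^3T$, and every other job has size at least $\gamma^2T$. Since $(1+\gamma)(\alpha+8\gamma)\le3$, each robot has at most $J$ jobs.

*Step 5: few loops per module.* A medium module has a tour of length at most $2\Lambda T$. Its vertices can thus be partitioned into at most $q$ groups, each spanned by a path of length at most $\gamma^4T$.

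Start with all loops unmarked and examine the groups in turn. If an unmarked loop visits the current group, mark one such loop and insert into it a detour of length at most $2\gamma^4T$ that visits the whole group. At the end, delete the unmarked loops.

At most $q$ loops remain, and they still form a cover. Indeed, either a group received a detour, or all the loops visiting it were already marked when it was examined. Each remaining loop was extended once, by a factor of at most $1+2\gamma$. Its length is therefore at most $(1+\gamma)(1+2\gamma)T\le2T$.

Finally, adding $\gamma^4T$ to the size of a loop multiplies that size by at most $1+\gamma$. The cost is at most
$$(1+\gamma)^2(1+2\gamma)(\alpha+8\gamma)T\le(1+5\gamma)(\alpha+8\gamma)T\le(\alpha+19\gamma)T. \qquad\blacksquare$$

### 4.2 Algorithm for Shared Solutions

A *menu* for a medium module is a list of covers, each with at most $q$ loops. This section is devoted to the following result.

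**Theorem 4.2.** *Suppose that a menu is given for each medium module, and that some shared solution using covers from the menus has cost $C\le3T$. Then a solution of makespan at most $C+\gamma T+2R_\Lambda$ can be found in time polynomial in the size of the instance and of the menus.*

An *item* is a block, a twig job, a medium module, or a huge module. Each item has a list of *options*, and each option is a set of jobs.

- A block or a twig job has itself as its only option.
- The options of a medium module are the covers in its menu.
- A huge module has one partition into runs for each multiset of integers in $[1,3/\gamma^2]$ whose sum is its number of atoms.

Since $T\ge a/(2m)$, a huge module has at most $2m/\gamma^2$ atoms, and hence polynomially many options. These options suffice, because a solution of cost at most $3T$ has no longer run, and reordering the runs along the tour does not change the cost.

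Attach each item to its location as a new leaf, using an edge of length zero. Use further edges of length zero to give every node of the backbone at most two children. If $Q$ and $Q'$ are nonempty sets of jobs below different children of $v$, then
$$\mathrm{time}(Q\cup Q')=\mathrm{time}(Q)+\mathrm{time}(Q')-2h(v). \tag{3}$$

Let $\mu=\gamma T/(2J)$. A *grouping* at a node $v$ chooses an option for each item in the subtree of $v$ and partitions the resulting jobs into nonempty groups, each with at most one run. Each group carries a *label*, which is a multiple of $\mu$ in $[0,4T]$. The *type* of a group records its label and whether it contains a run. The *profile* of a grouping records the number of groups of each type.

**Algorithm 1.** Process the tree from the leaves up. At each node, store one grouping for each profile generated, discarding those with a label above $4T$.

- (a) At a leaf, try every option. Put each job in its own group, labeled with its time rounded up to a multiple of $\mu$.
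- (b) At a node with one child, copy the groupings of the child.
- (c) At a node $v$ with two children, take one stored grouping from each child. Try all possible numbers of groups to be paired for each pair of types, never pairing two groups that both contain a run. Replace each pair, with labels $\lambda$ and $\lambda'$, by its union, labeled with $\lambda+\lambda'-2h(v)$ rounded up to a multiple of $\mu$.
- (d) At the root, among the stored groupings with at most $m$ groups, choose one whose largest label is minimum. Give each group to a different robot.

*Proof of Theorem 4.2.* There are constantly many types and polynomially many jobs. So the number of profiles and the number of choices in (c) are polynomial. By (3) and induction, the label of every group is at least its time.

Consider the shared solution of cost $C$. At each node, group the jobs below it according to their robots, and label the groups by rules (a)–(c). A group of $j$ jobs has undergone $2j-1$ roundings. Its label is therefore at most
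$$C+2J\mu=C+\gamma T\le4T .$$
The profiles generated at a node depend only on the profiles at its children. By induction, the profile of this grouping is stored at every node. Step (d) thus returns groups of time at most $C+\gamma T$, and Property 2 completes the proof. $\blacksquare$

## 5 Approximation

It remains to compute menus that approximate the unknown loops of Theorem 4.1. These loops belong to different robots, so we need a bound on each of them.

### 5.1 Menus for a Single Module

**Lemma 5.1.** *Fix an integer $k\ge1$ and a rational $\eta\in(0,1]$. Given a module and a number $B>0$, one can compute in polynomial time a list of covers by $k$ loops with the following property. For every cover $W_1,\dots,W_k$ of total length at most $B$, the list contains a cover $W'_1,\dots,W'_k$ with*
$$t(W'_j)\le\alpha\,t(W_j)+\eta B\qquad\text{for all } j .$$

We first need a decomposition result. Let $X$ be the module and $d$ its doorway. A *hierarchy* is a family of sets obtained from $X$ by repeatedly splitting a set into two nonempty parts. The sets that are not split are its *cells*, and they partition $X$.

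For a multigraph $H$ on $X$ and a set $U\subseteq X$, let $\partial_H(U)$ be the multiset of edges with exactly one end in $U$. The set $I_U\subseteq U$ of *terminals* consists of the ends in $U$ of these edges, the doorway $d$ if $d\in U$, and a pair of vertices of $U$ at maximum distance. Let $s_U$ be the length of a minimum spanning tree of $I_U$ in the metric $t$. The diameter of $U$ is then at most $s_U$.

**Lemma 5.2.** *For every integer $p\ge1$ there is an integer $K(p)$ such that every connected multigraph $H$ on $X$ has a hierarchy in which all sets satisfy $|\partial_H(U)|\le K(p)$ and*
$$\sum_{\text{cells }U}s_U\le\frac{4\,t(H)}{p}.$$

*Proof.* Set $K_0=0$, $K_{g+1}=K_g+(K_g+4)p$, and $K(p)=K_p$. We construct successively finer partitions $\mathcal P_0=\{X\},\mathcal P_1,\dots,\mathcal P_p$. Each part will induce a connected subgraph of $H$. Every set created on the way to $\mathcal P_g$ will have at most $K_g$ boundary edges.

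*Moats.* Let $U\in\mathcal P_g$, so that $|I_U|\le K_g+3$. For $\rho>0$, join two terminals if their distance is less than $2\rho$. If the resulting graph on $I_U$ is disconnected, each of its components $Z$ defines a *moat* $\{v\in U:t(v,Z)<\rho\}$ of radius $\rho$.

Moats of the same radius are disjoint. A moat is contained in the moat of its own component at any larger radius, if that moat exists. So the moats form a laminar family of nonempty proper subsets of $U$, each containing a terminal. By Kruskal's algorithm, the integral over $\rho$ of the number of components minus one equals $s_U/2$. The integral of the number of moats is thus at least $s_U/2$.

Consider an edge $uv$ of $H[U]$, and put
$$\rho^*=\tfrac12\big(t(u,I_U)+t(u,v)+t(v,I_U)\big).$$
By the triangle inequality, $\rho^*$ is at least $t(u,I_U)$ and at least $t(v,I_U)$. For $\rho>\rho^*$, the terminals nearest to $u$ and to $v$ lie in the same component, and the edge crosses no moat of radius $\rho$. Also, $u$ lies in a moat only if $\rho>t(u,I_U)$, and likewise for $v$. The integral over $\rho$ of the number of moats crossed by $uv$ is therefore at most
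$$\big(\rho^*-t(u,I_U)\big)+\big(\rho^*-t(v,I_U)\big)=t(u,v).$$

Call a moat *thin* if at most $p$ edges of $H[U]$ cross it. Let $E_U$ be the set of edges of $H[U]$ that cross some thin moat. Since $H[U]$ is connected, each thin moat is crossed by at least one edge of $E_U$. Each other moat is crossed by more than $p$ edges of $H[U]$. Integrating over $\rho$ gives
$$\frac{s_U}{2}\le t(E_U)+\frac{t(H[U])}{p}. \tag{4}$$

*Refinement.* In the laminar family formed by $U$ and its thin moats, each member has at most $K_g+3$ children, because the children are disjoint and contain terminals. Starting from $U$, split off the children one at a time, and continue recursively inside each child. Splits with an empty side are skipped.

Every set created is a member of the family minus some of its children. It therefore has at most $K_g+(K_g+4)p=K_{g+1}$ boundary edges in $H$. Finally, split each resulting part into its connected components, one at a time. This creates no new boundary edges. Doing this for all $U\in\mathcal P_g$ defines $\mathcal P_{g+1}$.

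*Stopping.* The edges of $E_g=\bigcup_{U\in\mathcal P_g}E_U$ lie inside parts of $\mathcal P_g$ and join different parts of $\mathcal P_{g+1}$. Hence $E_0,\dots,E_{p-1}$ are disjoint, and $t(E_g)\le t(H)/p$ for some $g<p$. Stop the hierarchy at this $\mathcal P_g$ and sum (4) over its parts. $\blacksquare$

The hierarchy that we need depends on the unknown cover, so we search over a family of sets that is sure to contain it. Let $p=\lceil128/\eta\rceil$ and $K=K(p)$, and let $M$ be a minimum spanning tree of $X$. Call a nonempty set $U\subseteq X$ *narrow* if $|\partial_M(U)|\le K$. A set is determined by its boundary in $M$ up to complement, so there are at most $2N^K$ narrow sets. We run $\mathcal A$ once on each of them.

A *fragment* on a narrow set $U$ is a list of at most $K+k$ walks inside $U$ that together visit $U$. Each walk has a color in $\{1,\dots,k\}$. We build fragments in two ways.

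- A *basic* fragment starts from at most $K+k$ colored walks, each a single vertex or a single edge. The vertex sequence of the tour $\mathcal A(U)$ is cut into $k$ consecutive, possibly empty, segments. For each nonempty segment $j$, one walk of color $j$ is prefixed with a detour that leaves its first vertex, follows the segment, and returns.
- A *merge* takes two fragments on disjoint sets whose union is narrow. It arranges their walks, each used exactly once, into at most $K+k$ sequences of a single color. Each sequence becomes one walk, by joining the end of each member to the start of the next with an edge.

Let $\nu=\eta B/(10N)$. The *load* of a color in a fragment is the sum of $\lceil t(e)/\nu\rceil$ over the edges $e$ of its walks, with multiplicity. The *signature* of a fragment consists of the set $U$, the color and the two ends of each walk, and the $k$ loads.

**Algorithm 2.**

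- (a) Consider the narrow sets in order of increasing cardinality.
- (b) For each set, generate all basic fragments on it and all merges of stored fragments that yield a fragment on it.
- (c) Store one fragment for each signature generated whose loads are all at most $30N/\eta$.
- (d) Output the stored fragments on $X$ that consist of exactly one walk from $d$ to $d$ of each color.

*Proof of Lemma 5.1.* Since $K$ and $k$ are constants, there are polynomially many signatures and basic fragments, and two fragments have constantly many merges. A stored fragment is assembled from at most $N$ basic ones, so it has polynomial size. The algorithm thus runs in polynomial time, and everything it outputs is a cover.

Let $W_1,\dots,W_k$ be a cover of total length at most $B$. By shortcutting, we may assume that each loop has at most $N$ edges. The loops connect $X$, so $t(M)\le B$. Apply Lemma 5.2 to the multigraph $H$ formed by $M$ and all the loops. Every set of the hierarchy is narrow, and
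$$\sum_{\text{cells }U}s_U\le\frac{8B}{p}\le\frac{\eta B}{16}. \tag{5}$$
We construct a cover $W_1^*,\dots,W_k^*$ whose signature the algorithm must find.

*Rerouting inside cells.* Fix a color $j$. Keep the edges of $W_j$ that join different cells. In each cell $U$ visited by $W_j$, replace the edges of $W_j$ inside $U$ by a minimum spanning tree of $I_U$.

The closed walk $W_j$ crosses the boundary of $U$ an even number of times, so $I_U$ now contains an even number of vertices of odd degree. A tree contains an edge set whose odd-degree vertices are any prescribed set of even size. We can therefore make all degrees even by doubling some tree edges.

The resulting multigraph is connected and contains $d$. Take an Euler tour, written as a walk from $d$ to $d$. Shortcut each maximal subwalk inside a cell to a single edge or a single vertex. This walk visits the same cells as $W_j$, uses the same edges between cells, and has length at most $2s_U$ inside each cell $U$.

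*Covering the cells.* Let $\ell_j(U)$ be the length of the original loop $W_j$ inside a cell $U$. Every maximal subwalk of an original loop inside $U$ has both ends in $I_U$. These subwalks and a minimum spanning tree of $I_U$ form a connected multigraph spanning $U$, with all odd-degree vertices in $I_U$. Doubling some tree edges shows that $U$ has a tour of length at most $\sum_j\ell_j(U)+2s_U$.

Hence $\mathcal A(U)$ has length at most $\alpha\sum_j\ell_j(U)+4s_U$. At least one color visits $U$. So we can cut the vertex sequence of this tour into consecutive segments, where segment $j$ has length at most $\alpha\ell_j(U)+4s_U$ if $W_j$ visits $U$, and is empty otherwise.

Insert each nonempty segment $j$ as a detour at the start of one maximal subwalk of color $j$ in $U$. The diameter of $U$ is at most $s_U$, so the detour has length at most $\alpha\ell_j(U)+6s_U$. Let $W_j^*$ be the resulting loops. They form a cover, and by (5),
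$$t(W_j^*)\le\alpha\,t(W_j)+8\sum_U s_U\le\alpha\,t(W_j)+\frac{\eta B}{2}.$$

The loop $W_j^*$ has at most $N$ edges between cells, at most $2N$ edges from the rerouting, and at most $2N$ edges in detours. Its load $L_j$ therefore satisfies
$$\nu L_j\le t(W_j^*)+5N\nu\le\alpha\,t(W_j)+\eta B\le3B. \tag{6}$$
In particular, $L_j\le30N/\eta$.

*The algorithm finds this signature.* For a set $U$ of the hierarchy, consider the maximal subwalks of $W_1^*,\dots,W_k^*$ inside $U$. Each of them begins a loop or is entered through an edge of $\partial_H(U)$. There are thus at most $K+k$ of them, and they form a fragment with loads at most $30N/\eta$.

If $U$ is a cell, this fragment is basic. Otherwise it is a merge of the corresponding fragments on the two parts of $U$. The signatures obtainable by merging depend only on the signatures of the two fragments. By induction, a fragment with the same signature is stored for every set of the hierarchy.

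For $U=X$, this is an output cover $W'_1,\dots,W'_k$ with $t(W'_j)\le\nu L_j$. The claim follows from (6). $\blacksquare$

### 5.2 The Approximation Factor

We can now prove our main result.

**Theorem 5.3.** *Suppose that the TSP on subsets of a single module has a polynomial-time $\alpha$-approximation algorithm. For all fixed $\varepsilon>0$ and $\Lambda\ge1$, there is a polynomial-time algorithm for the modular mTSP, with any linking tree and any number of robots, whose makespan is at most*
$$(\alpha+\varepsilon)\,\mathrm{OPT}+2R_\Lambda .$$

*Proof.* Assume $\varepsilon\le1$ and let $\gamma=1/\lceil100/\varepsilon\rceil$. Increasing $\Lambda$ cannot increase $R_\Lambda$, so we may assume that $\Lambda$ is an integer with $\Lambda\ge1/\gamma$.

Try the values $T=(1+\gamma)^g\,a/(2m)$ for $g=0,1,\dots$, up to the first one that is at least $a$. For each value, form the menu of each medium module by applying Lemma 5.1 for all $k=1,\dots,q$, with
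$$B=2qT,\qquad \eta=\frac{\gamma^4}{2q}.$$
Then run Algorithm 1. Its running time is polynomial whenever $T\ge a/(2m)$, and anything it returns is a feasible solution. Output the best solution found.

By Property 1, one of the values satisfies $\mathrm{OPT}\le T\le(1+\gamma)\mathrm{OPT}$. For this value, take the shared solution of Theorem 4.1. Its cover of a medium module has $k\le q$ loops, of total length at most $B$. By Lemma 5.1, the menu contains a cover that replaces each loop of length $\ell$ by one of length at most $\alpha\ell+\eta B=\alpha\ell+\gamma^4T$.

There is thus a shared solution that uses the menus and has cost at most $(\alpha+19\gamma)T\le3T$. By Theorem 4.2, the makespan of the output is at most
$$(\alpha+20\gamma)T+2R_\Lambda\le(\alpha+23\gamma)\,\mathrm{OPT}+2R_\Lambda\le(\alpha+\varepsilon)\,\mathrm{OPT}+2R_\Lambda. \qquad\blacksquare$$

**Corollary 5.4.** *For all fixed $\Delta,\varepsilon>0$, the modular mTSP on instances with $\delta\le\Delta$ has a polynomial-time $(\alpha+\varepsilon)$-approximation algorithm. In particular, these instances admit a factor below $3/2$, and the factor $1+\varepsilon$ if every module is given as an edge-weighted planar graph.*

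*Proof.* Take $\Lambda=\max\{1,\Delta/2\}$, so that $R_\Lambda=0$ by (1). For the two special cases, let $\mathcal A$ be the algorithm of [6] or of [7], and choose the error parameters small enough. $\blacksquare$

The theorem also applies when $\delta$ is unbounded, in which case one module may need an unbounded number of robots. Let
$$\sigma=\frac{\max_i\mathrm{rad}(i)}{\max_i h(d_i)},$$
again with value $\infty$ if the denominator is zero. We always have $\sigma\le\delta/2$, and $\sigma$ is much smaller than $\delta$ when the modules are compact but take long to cover.

**Corollary 5.5.** *For every fixed $\varepsilon>0$, the modular mTSP has a polynomial-time algorithm with approximation factor*
$$\alpha+\varepsilon+\min\left\{\frac{\varepsilon\delta}{2},\ \sigma,\ 1\right\}.$$

*Proof.* Take $\Lambda=\max\{1,1/\varepsilon\}$. By (1), $2R_\Lambda\le\min\{\sigma,1\}\cdot\mathrm{OPT}$. If $R_\Lambda>0$, then (1) also gives $\delta/2>\Lambda$, so that $\varepsilon\delta/2>1$. $\blacksquare$

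Finally, Corollary 5.4 has a converse.

**Theorem 5.6.** *Fix $\Delta,\varepsilon>0$ and $\beta\ge1$. A polynomial-time $\beta$-approximation algorithm for the modular mTSP on linear environments with $\delta\le\Delta$ yields a polynomial-time $(\beta+\varepsilon)$-approximation algorithm for the metric TSP.*

*Proof.* Given a TSP instance with optimum $\tau>0$, compute a value $\tau'\in[\tau,2\tau]$. Place $n=\lceil4\beta/(\varepsilon\Delta)\rceil+1$ copies of the instance along a line of total length $\tau'/\Delta$, and use one robot. Then $\delta\le\Delta$ and $\mathrm{OPT}\le n\tau+4\tau/\Delta$. A $\beta$-approximate solution contains a tour of each copy. The shortest of these tours has length at most
$$\beta\Big(1+\frac{4}{n\Delta}\Big)\tau\le(\beta+\varepsilon)\tau. \qquad\blacksquare$$

So, for every fixed $\Delta>0$, the infimum of the factors achievable in polynomial time is the same for the modular mTSP with $\delta\le\Delta$ and for the metric TSP.

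## 6 Conclusions and future work

When the shape index is bounded, covering a tree-linked modular environment with any number of robots can be approximated as well as the single-robot TSP, up to an arbitrarily small loss. In that regime, the factor $1+\delta/2$ of [11] comes from forbidding robots to share a module, and disappears once sharing is allowed.

The result has two limits. First, the degree of the polynomial grows very quickly with $1/\varepsilon$ and with the bound on $\delta$. We have not implemented the algorithm, and it does not compete in speed with that of [11]. Second, when a module has both a very long tour and a radius close to $\mathrm{OPT}/2$, our guarantee is no better than that of tour splitting. This case includes the mTSP in generic metrics, which is the problem with a single module.

Natural next steps are a running time whose exponent does not depend on $\delta$, and extensions to modules with several doorways and to linking structures with cycles.
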